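\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the corrected convergence theorem\\ for the parallel Howard's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Howard's algorithm solves the Bellman systems obtained by discretizing Hamilton--Jacobi equations. Festa's parallel version alternates between independent problems on subdomains and one problem on their interface. We give a short, self-contained proof of its convergence theorem. Assume compact controls, continuous data, invertible local matrices, and a scheme that is monotone and stable in the sense specified in the paper. Then the decomposed system has exactly one solution, and the iterates are bounded and converge to it from every initial vector. The proof needs neither a contraction estimate nor the convergence theory of policy iteration, and it derives uniqueness from stability.

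The theorem is false as printed in the arXiv version of Festa's paper, and each of our corrections comes with a counterexample. Apart from the reading of the hypotheses, one assertion changes: we prove that the iterates are monotone when the initial vector is a subsolution or a supersolution. Starting below or above the solution is not enough.
\end{abstract}

\section{Introduction}

\emph{Howard's algorithm}, or \emph{policy iteration}, goes back to Bellman and Howard \cite{B57,H60}. It solves a discrete Hamilton--Jacobi equation by alternately evaluating a policy and improving it. Its convergence for monotone matrices is proved in \cite{BMZ09}; see also \cite[Proposition 2.2]{AF16}.

On a fine grid the linear systems become large, which motivates decomposing the domain. Decomposition methods for Bellman equations were proposed by Sun \cite{S93}, by Camilli, Falcone, Lanucara and Seghini \cite{CFLS94}, and by Zhou and Zhan \cite{ZZ03}. Festa \cite{F14} introduced the \emph{parallel Howard's algorithm} (PHA), in which the subdomains communicate through a Bellman problem on the interface. The main result, \cite[Theorem 2]{F14}, asserts that the decomposed system has a unique solution $V^*$, and that the iterates are (i) bounded, (ii) monotone if they start below or above $V^*$, and (iii) convergent to $V^*$. All our statements about \cite{F14} refer to the arXiv version; we have not compared it with the journal version.

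In this paper we give a short proof of that theorem in corrected form. The printed statement is false, and we depart from it in four places. Section~\ref{s:tests} has a counterexample for each.
\begin{enumerate}
\item We reverse the implication in the monotonicity hypothesis (H1). It then says exactly that minimizing policies have monotone matrices, which is the property \cite{F14} sets out to derive from it.
\item We read the stability hypothesis (H2) with one constant for both data and solution, as the induction in \cite{F14} requires. Any other reading that yields (i) would serve equally well.
\item For uniqueness we use two standing assumptions of \cite{F14} that are not repeated in its theorem: the system comes from a Bellman scheme, and the solutions of that scheme are bounded.
\item In (ii) the initial vector must be a subsolution or a supersolution. Here we prove less than \cite{F14} asserts, because the assertion fails even for an upwind scheme.
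\end{enumerate}

The shortest route we know from published results has two parts. One first solves the Bellman systems by the convergence theorem for policy iteration. One then treats (PHA) as a block Gauss--Seidel method, using either Rheinboldt's theory of $M$-functions \cite{R70} or a contraction in a weighted maximum norm \cite{BT89}. This works well for the usual discounted schemes. However, it requires sign conditions on the local matrices or a strict contraction, and the hypotheses of the theorem provide neither.

Our proof has three steps and invokes none of these results. A single extremal policy solves each local problem, so no inner iteration has to be analysed. A single passage to the limit shows that every subsolution lies below a solution, and every supersolution above one. Existence, uniqueness and convergence then follow from this fact in a few lines each.

The ingredients have precedents. The first step combines Howard's improvement argument with the objective used in the linear programming approach to Markov decision problems \cite{P94}. Upper and lower limits are used as by Barles and Souganidis \cite{BS91}. The principle that a monotone system with bounded orbits and a unique equilibrium is globally convergent is due to Jiang \cite{J94} and Dancer \cite{D98}; we reprove the case we need. Convexity is a known source of uniqueness, through a strict supersolution in Du's theorem \cite{D90} and through critical graphs in the work of Akian, Gaubert and Lemmens \cite{AGL11}. Here it is enough to prolong the segment joining two solutions.

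Section~\ref{s:classic} solves a single Bellman system. Section~\ref{s:dd} describes the algorithm and proves the theorem. Section~\ref{s:tests} contains the counterexamples. Section~\ref{s:ext} shows that stability is automatic for a monotone global scheme with invertible matrices, and comments on nonlinear couplings.

\section{The classic Howard's problem}\label{s:classic}

The underlying equation, on a bounded domain $\Omega$, is
\[
\lambda v(x)+\inf_{a\in\cA}\{-f(x,a)\cdot Dv(x)-l(x,a)\}=0 \quad\text{in }\Omega,
\qquad v=g\quad\text{on }\partial\Omega .
\]
We fix a grid with $N$ unknown values and consider a scheme of the form
\begin{equation}\label{HOW}
F(V):=\min_{\alpha\in\cA^N}\bigl(B(\alpha)V-c(\alpha)\bigr)=0,\qquad V\in\R^N .
\end{equation}
Inequalities, extrema and limits of vectors are componentwise, and $\one$ is the vector of ones. Throughout, $\cA$ is nonempty and compact, and $B$ and $c$ are continuous. As usual, row $j$ depends only on the control $\alpha_j$ at node $x_j$. Hence, for each $V$, one policy attains all $N$ minima; we call it \emph{minimizing at $V$}.

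We keep the labels of \cite{F14} for the hypotheses. Consistency, (H3), plays no role on a fixed grid.
\begin{itemize}
\item[\textbf{(H1*)}] \emph{Monotonicity.} If $F(V)\ge F(W)$, then $V\ge W$.
\item[\textbf{(H2*)}] \emph{Stability.} The set of solutions of \eqref{HOW} is bounded (possibly empty).
\end{itemize}

\begin{proposition}\label{p:1}
Assume that every $B(\alpha)$ is invertible and that (H1*) holds. Then \eqref{HOW} has exactly one solution, namely $\max_{\alpha}B(\alpha)^{-1}c(\alpha)$.
\end{proposition}

\begin{proof}
Put $V^\alpha:=B(\alpha)^{-1}c(\alpha)$, so that $F(V^\alpha)\le0$. By compactness, one of these vectors has the largest sum of entries. Call it $V$, and let $\beta$ be minimizing at $V$. Then
\[
F(2V-V^\beta)\le B(\beta)(2V-V^\beta)-c(\beta)=2F(V)\le F(V),
\]
so (H1*) gives $V\le V^\beta$. The choice of $V$ forces $V=V^\beta$, and hence $F(V)=B(\beta)V^\beta-c(\beta)=0$. By (H1*) again, there is no other solution, and $V^\alpha\le V$ for every $\alpha$.
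\end{proof}

The next remark and example explain the hypotheses. They are not used in the proof of the theorem.

\begin{remark}\label{r:mon}
A square matrix $M$ is \emph{monotone} if $Md\ge0$ implies $d\ge0$, or equivalently if it has a nonnegative inverse. Hypothesis (H1*) holds if and only if $B(\beta)$ is monotone whenever $\beta$ is minimizing at some $W$. Indeed, for such $\beta$ and $W$ and for every $V$,
\[
F(V)-F(W)\le B(\beta)(V-W).
\]
This gives the ``if'' part at once. For the converse, take $V=W-d$ with $B(\beta)d\ge0$. Thus our (H1*) is the property asserted in \cite[Proposition 1]{F14}.
\end{remark}

\begin{example}[Upwind and semi-Lagrangian schemes]\label{ex:schemes}
Let $\lambda>0$. Up to a positive factor, the rows of the upwind scheme have the form
\[
\lambda V(x_j)+\sum_k p_{jk}(\alpha_j)\bigl(V(x_j)-V(x_k)\bigr)-l(x_j,\alpha_j),\qquad p_{jk}\ge0,
\]
with $V=g$ at boundary nodes. The same holds for the semi-Lagrangian scheme with linear interpolation and step $h\le1/\lambda$. The off-diagonal entries of $B(\alpha)$ are nonpositive, and its row sums are at least $\lambda$. If the least entry $d_j$ of a vector $d$ is negative, then $(B(\alpha)d)_j\le\lambda d_j<0$. So every $B(\alpha)$ is monotone. This gives (H1*), and therefore (H2*).
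\end{example}

\section{Domain decomposition and parallel version}\label{s:dd}

Partition the nodes into subdomains $\cI_1,\dots,\cI_n$ and an interface $\cI_{n+1}$, and write $V=(V_1,\dots,V_{n+1})$ accordingly. For $U\in\R^{\cI_i}$ and $W\in\R^N$ put
\[
F_i(U,W):=\min_{\alpha\in\cA^{\cI_i}}\bigl(B_i(\alpha)U-c_i(\alpha,W)\bigr).
\]
The square matrices $B_i$ and the vectors $c_i$ are continuous in all their arguments, and each row again depends only on its own control. (They are $\hat B_i$ and $\hat c_i$ in \cite{F14}.) The decomposed system is
\begin{equation}\label{HD}
F(V):=\bigl(F_i(V_i,V)\bigr)_{i=1,\dots,n+1}=0 .
\end{equation}

We call \eqref{HD} a \emph{splitting} of the scheme \eqref{HOW} if the $B_i$ are the diagonal blocks of $B$ and
\[
c_i(\alpha,W)=[c(\alpha)]_i-\sum_{k\ne i}B_{ik}(\alpha)W_k ,
\]
where the $B_{ik}$ are the other blocks. The two meanings of $F$ then agree. This is how \eqref{HD} arises from a discretization. Unless we say otherwise, however, $c_i$ may be nonlinear in $W$.

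\subsection{Parallel Howard's algorithm}

The algorithm is shown in Table~\ref{PHA}. As in \cite[Theorem 2]{F14}, the local problems are solved exactly. We write $V^s$ for the vector obtained after $s$ steps.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.9\textwidth}}
\hline
\multicolumn{1}{c}{\textsc{Parallel Howard's Algorithm (PHA)}}\\
\hline
Start from $V=V^0\in\R^N$ and alternate the following steps, beginning with either one.\\[3pt]
\emph{Parallel step.} Simultaneously for $i=1,\dots,n$, replace $V_i$ by the solution $U$ of $F_i(U,V)=0$.\\[3pt]
\emph{Sequential step.} Replace $V_{n+1}$ by the solution $U$ of $F_{n+1}(U,V)=0$.\\
\hline
\end{tabular}
\caption{The iteration of \cite{F14}.}\label{PHA}
\end{table}

The local hypotheses, imposed for all blocks $i$, are the following.
\begin{itemize}
\item[\textbf{(H1)}] \emph{Monotonicity.} If $F_i(U,W)\ge F_i(U',W)$, then $U\ge U'$.
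\item[\textbf{(H2)}] \emph{Stability.} There are arbitrarily large constants $C$, common to all blocks, such that $\|W\|_\infty\le C$ and $F_i(U,W)=0$ imply $\|U\|_\infty\le C$.
\item[\textbf{(H4)}] \emph{Monotone coupling.} If $W\le W'$, then $c_i(\alpha,W)\le c_i(\alpha,W')$ for all $\alpha$.
\end{itemize}

Every splitting of a scheme from Example~\ref{ex:schemes} satisfies them. The argument given there applies to the diagonal blocks and yields (H1), while the sign of the other blocks yields (H4). If $C\ge\max(\|g\|_\infty,\|l\|_\infty/\lambda)$ and $\|W\|_\infty\le C$, then $F_i(-C\one,W)\le0\le F_i(C\one,W)$. So (H2) holds with constants independent of the grid.

\begin{proposition}\label{p:2}
Assume that every $B_i(\alpha)$ is invertible and that (H1) and (H4) hold. Then $F_i(U,W)=0$ has exactly one solution $U=S_i(W)$, and the map $S=(S_1,\dots,S_{n+1})$ is continuous and nondecreasing on $\R^N$.
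\end{proposition}

\begin{proof}
Proposition~\ref{p:1} gives the solution $S_i(W)=\max_\alpha B_i(\alpha)^{-1}c_i(\alpha,W)$, which is continuous in $W$ because $\alpha$ ranges over a compact set. If $W\le W'$, then (H4) gives
\[
F_i(S_i(W),W')\le0=F_i(S_i(W'),W'),
\]
so $S_i(W)\le S_i(W')$ by (H1).
\end{proof}

The solutions of \eqref{HD} are the fixed points of $S$, and a step of (PHA) replaces some blocks of $V$ by those of $S(V)$. We call $V$ a \emph{subsolution} if $V\le S(V)$ and a \emph{supersolution} if $V\ge S(V)$. By (H1), every $V$ with $F(V)\le0$ is a subsolution, and every $V$ with $F(V)\ge0$ is a supersolution.

\begin{theorem}\label{t:1}
Let $\cA$ be compact, let $B_i$ and $c_i$ be continuous with every $B_i(\alpha)$ invertible, and assume (H1), (H2) and (H4). Then \eqref{HD} has a solution $V^*$. It is unique if \eqref{HD} is a splitting of a scheme \eqref{HOW} satisfying (H2*). Moreover, for every $V^0\in\R^N$:
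\begin{itemize}
\item[(i)] The sequence $(V^s)$ is bounded.
\item[(ii)] It is nondecreasing if $V^0$ is a subsolution, and nonincreasing if $V^0$ is a supersolution. If $V^0\le V^*$ (resp.\ $V^0\ge V^*$), then $V^s\le V^*$ (resp.\ $V^s\ge V^*$) for all $s$.
\item[(iii)] Whenever the solution is unique, and in particular for the splittings above, $V^s\to V^*$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $C\ge\|V^0\|_\infty$ as in (H2). By induction, $\|V^s\|_\infty\le C$ for all $s$.

\smallskip
(ii) If $V^s$ is a subsolution, then
\[
V^s\le V^{s+1}\le S(V^s)\le S(V^{s+1}),
\]
so $V^{s+1}$ is a subsolution above $V^s$. If $V^s\le V^*$ for a solution $V^*$, then $S(V^s)\le V^*$, so $V^{s+1}\le V^*$. The reverse inequalities are proved in the same way.

\smallskip
\emph{Existence.} By (i), the vectors $\overline V:=\limsup V^s$ and $\underline V:=\liminf V^s$ are finite. For $s\ge2$, the block $V^s_i$ equals $S_i(V^{s-1})$ or $S_i(V^{s-2})$. Given $\varepsilon>0$, we have $V^s\le\overline V+\varepsilon\one$ for all large $s$, and therefore $\overline V\le S(\overline V+\varepsilon\one)$. Letting $\varepsilon\to0$, and arguing likewise from below, we obtain
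\begin{equation}\label{lim}
\overline V\le S(\overline V),\qquad \underline V\ge S(\underline V).
\end{equation}
In particular, if $(V^s)$ converges, its limit is a solution. By (i) and (ii), it converges monotonically when it starts at a subsolution or a supersolution. Hence
\begin{equation}\label{key}
\begin{gathered}
\text{every subsolution lies below a solution,}\\
\text{and every supersolution lies above a solution.}
\end{gathered}
\end{equation}
Since \eqref{lim} supplies a subsolution, a solution exists.

\smallskip
\emph{Uniqueness.} For a splitting of \eqref{HOW}, each component of $F$ is a minimum of affine functions, hence concave. Let $V$ and $W$ be solutions, and put $Z_t:=V+t(V-W)$ for $t>0$. Since $V=(Z_t+tW)/(1+t)$,
\[
0=(1+t)F(V)\ge F(Z_t)+tF(W)=F(Z_t).
\]
So $Z_t$ is a subsolution. By \eqref{key} and (H2*), it is bounded above independently of $t$, which forces $V\le W$. By symmetry, $V=W$.

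\smallskip
(iii) If $V^*$ is the only solution, then \eqref{lim} and \eqref{key} give
\[
V^*\le\underline V\le\overline V\le V^*.\qedhere
\]
\end{proof}

\section{Tests of the hypotheses}\label{s:tests}

The examples below justify, in order, the four corrections listed in the Introduction. Each has a single control, and the iteration begins with the parallel step.

\begin{example}[The direction of (H1)]
The printed (H1) says that $U\ge U'$ implies $F_i(U,W)\ge F_i(U',W)$. With a single control this means that $B_i$ has nonnegative entries. It therefore excludes the schemes of Example~\ref{ex:schemes} as soon as two nodes of a block are coupled.

Nor does it give convergence. Take one subdomain with unknowns $x,y$ and equations $x+y=0$, $y=z$. Take an interface with unknown $z$ and equation $z=x$. The local matrices
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $(1)$
are invertible and nonnegative. Hypotheses (H2) and (H4) hold, and $0$ is the only solution. Yet each pair of steps changes $z$ into $-z$.

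The global hypothesis (H1*) is printed in the same direction, and adding it is no remedy. Together with (H4), it makes $F_i(V_i,V)$ both nondecreasing and nonincreasing in the other blocks, so that no coupling is left.
\end{example}

\begin{example}[Stability and uniqueness]\label{ex:phi}
Take two blocks of one node each, with equations
\[
x=\varphi(y),\qquad y=\varphi(x),
\]
where $\varphi$ is continuous and nondecreasing. Then (H4) holds, and (H1) holds in both directions.
\begin{itemize}
\item For $\varphi(t)=t+1$, the local solutions are bounded by $\|W\|_\infty+1$, but the system has no solution. So a bound that depends arbitrarily on $W$ is not enough in (H2).
\item For $\varphi(t)=t$, the system is a splitting and satisfies (H2), but every $(t,t)$ is a solution. So (H2*) cannot be dropped.
\item For $\varphi(t)=\max(-1,\min(t,1))$, all local and global solutions are bounded by $1$, but every $(t,t)$ with $|t|\le1$ is a solution. So even this strongest form of stability does not give uniqueness for general couplings.
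\end{itemize}
\end{example}

\begin{example}[Starting below the solution]
Consider the upwind scheme $2V(x_j)-V(x_{j-1})=0$ on a cycle of four nodes, with subdomains $\{x_1\}$, $\{x_3\}$ and interface $\{x_2,x_4\}$. It has the form of Example~\ref{ex:schemes}, so it satisfies all our hypotheses. It also satisfies the printed (H1). The solution is $V^*=0$. Starting from $V^0=(0,0,0,-1)\le V^*$, we get
\begin{align*}
V^1&=(-\tfrac12,0,0,-1), & V^2&=(-\tfrac12,-\tfrac14,0,0),\\
V^3&=(0,-\tfrac14,-\tfrac18,0), & V^4&=(0,0,-\tfrac18,-\tfrac1{16}),
\end{align*}
and $V^{s+4}=V^s/16$ for $s\ge1$. The sequence is not eventually monotone, even if one keeps only every second term.

The argument in \cite{F14} passes from $V^0\le V^*$ to $F(V^0)\le0$ through its Proposition~2(3). Here the first entry of $F(V^0)$ is $1$. The sequence also never reaches $V^*$, so the finite termination asserted in \cite[Proposition 3]{F14} fails as well.
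\end{example}

\section{Extensions and special cases}\label{s:ext}

The proof of Theorem~\ref{t:1} uses (H2) only to obtain (i) for every initial vector. This has two consequences.

\subsection{Monotone global schemes}

If the undecomposed scheme is itself monotone, no stability hypothesis is needed. The barriers in the proof are those of Rheinboldt \cite{R70}.

\begin{proposition}\label{p:3}
Let \eqref{HD} be a splitting of \eqref{HOW}, with all $B(\alpha)$ and $B_i(\alpha)$ invertible. Assume (H1*), (H1) and (H4). Then \eqref{HD} has exactly one solution, and (i)--(iii) of Theorem~\ref{t:1} hold.
\end{proposition}

\begin{proof}
Uniqueness follows from (H1*), so it suffices to prove (i). Let $t:=\|F(V^0)\|_\infty$. Proposition~\ref{p:1}, with $c\pm t\one$ in place of $c$, gives vectors $V^\pm$ with $F(V^\pm)=\pm t\one$. By (H1*), $V^-\le V^0\le V^+$. Since $V^-$ is a subsolution and $V^+$ is a supersolution, $S$ maps the box $[V^-,V^+]$ into itself. Hence so does each step of (PHA).
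\end{proof}

\subsection{Nonlinear couplings}

Under the assumptions of Proposition~\ref{p:2} alone, the proof gives an exact criterion:
\begin{quote}
\emph{(PHA) converges to the same limit from every initial vector if and only if each of its sequences is bounded and \eqref{HD} has at most one solution.}
\end{quote}
Sufficiency was proved above. Necessity holds because convergent sequences are bounded and every solution generates a constant sequence. The uniqueness argument also extends unchanged to couplings $c_i$ that are convex in $W$, provided the sequences and the set of solutions are bounded, since $F$ is then still concave.

In this generality (iii) cannot come from a contraction estimate in any norm. For $\varphi=\arctan$ in Example~\ref{ex:phi}, the only solution is $0$ and Theorem~\ref{t:1} applies. But $\varphi'(0)=1$, so the convergence from $(1,1)$ is slower than geometric.

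\section{Conclusions}

Under the corrected hypotheses, the convergence theorem for (PHA) rests on two facts: the local solution is the largest of the policy values, and subsolutions and supersolutions are enclosed by solutions as in \eqref{key}. For a splitting of a stable Bellman scheme, these give existence, uniqueness and convergence from every initial vector. This covers the discounted upwind and semi-Lagrangian schemes of Example~\ref{ex:schemes} with any partition of the grid. The iterates are monotone when they start at a subsolution or a supersolution, but need not be when they merely start on one side of the solution.

\end{document}
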